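\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}

\begin{center}
{\Large\bf Disjunctive Codes with Short Decoding Lists}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\bf Abstract.}\quad
Suppose that non-adaptive group tests must decide, without error, whether a circuit of $t$ elements has at most $s$ or at least $s+L$ defective elements. Individual testing does this with $t-L+1$ tests. For $L=1$, Erd\H{o}s, Frankl and F\"uredi conjectured that nothing better is possible until $t\sim s^2$, and this was proved in 2026. For larger $L$, the earlier lower bounds lose a factor of order $L$. We remove this loss for short lists. For every fixed $L$ and $s\to\infty$, we prove that group tests first beat individual testing at $t=(1+o(1))s^2$. For large $s$ and all $L\le\ln s/(\ln\ln s)^6$, we prove that the transition is still at order $s^2$. This range of $L$ is optimal up to the power of $\ln\ln s$. In this range, the minimal number of tests is therefore $\Theta(\min\{t,s^2\})$ whenever $2L\le t\le s^{O(1)}$.

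\section{Notations, Definitions and Statement of Problems}

Let $s\ge2$ and $L\ge1$ be integers, and let $[N]\eq\{1,\dots,N\}$. A \textit{code of length $N$ and size $t$} is a binary $(N\times t)$-matrix. Its rows are called \textit{tests}. Column $u\in[t]$ is identified with the set $x(u)\subset[N]$ of tests in which it has a $1$. For a set $S$ of columns, put $x(S)\eq\bigcup_{u\in S}x(u)$. This is the set of positive tests when $S$ is the set of defective elements. We say that $S$ \textit{covers} every subset of $x(S)$.

\textbf{Definition 1.}~\cite{dr83}.\quad
A code is a \textit{list-decoding disjunctive code} (\textit{LD $s_L$-code}) if there are no disjoint sets $S,\Lambda\subset[t]$ with $|S|\le s$, $|\Lambda|=L$ and $x(\Lambda)\subset x(S)$.

These codes are also called list-disjunct matrices. For $L=1$ they are the disjunctive $s$-codes, or cover-free families.

\textbf{Remark 1.}
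D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{thr} studied tests which decide whether a circuit has at most $s$ defective elements. Their rule compares the number of positive responses with a threshold. Suppose that we allow an arbitrary rule, and require a correct answer only when $|S|\le s$ or $|S|\ge s+L$. For $t\ge s+L$, such a rule exists exactly for the LD $s_L$-codes (see~\cite{hyp} for $L=1$). Indeed, for an LD $s_L$-code it suffices to count the covered columns. For any other code, we can enlarge $S$ in Definition~1 to size $s$, and then $x(S)=x(S\cup\Lambda)$. So the lower bounds below apply to all decision rules.

Let $N(t,s,L)$ be the minimal length of an LD $s_L$-code of size $t$. Individual testing corresponds to $N$ unit columns and $L-1$ zero columns, and gives $N(t,s,L)\le t-L+1$ for $t\ge L$.

\textbf{Definition 2.}\quad
$N_L(s)$ is the least $N$ for which there is an LD $s_L$-code of length $N$ and size at least $N+L$.

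Thus
\begin{equation}\label{min}
N(t,s,L)\ge\min\{t-L+1,\;N_L(s)\}.
\end{equation}

\textbf{Remark 2.}
Bassalygo proved that $N_1(s)\ge\binom{s+2}2$, see~\cite{dr82}. Erd\H{o}s, Frankl and F\"uredi~\cite{eff} conjectured that $N_1(s)\sim s^2$. Shangguan and Ge~\cite{sg} obtained the constant $(15+\sqrt{33})/24$. Recently Huang and Liu~\cite{hl} proved the conjecture, and Hu and Zhang~\cite{hz} proved that $N_1(s)\ge(s+1)^2$.

For general $L$, the published bounds known to us lose a factor of order $L$. Examples are the upper bound $(2+o(1))L\log_2s/s^2$ on the rate of LD $s_L$-codes~\cite{dvps} and the lower bound of Chlebus and Kowalski~\cite{ck} for selectors. Such a loss arises when $L$ columns are covered separately, with $s/L$ columns allotted to each.

We cover $L$ columns simultaneously, so that a typical covering column is useful for many of them. Table~\ref{tab} summarizes the results. They concern $s\to\infty$, and give no new bound on the rate for fixed $s$ and $t\to\infty$. For $L=1$, Theorem~1 is the known result of~\cite{hl}.

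\begin{table}[ht]
\caption{Results as $s\to\infty$}\label{tab}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Assumptions & Result & \\
\hline\hline
$L$ fixed & $N_L(s)=(1+o(1))s^2$ & Theorem 1\\
\hline
$L$ and $p\ge2$ fixed, $t/s^p\to\infty$ & $N(t,s,L)\ge(ep/4-o(1))s^2$ & Theorem 2\\
\hline
$L\le\ln s/(\ln\ln s)^6$ & $N_L(s)=\Theta(s^2)$ & Theorem 3\\
\hline
$L/\ln s\to\infty$, $L\le s$ & $N_L(s)=o(s^2)$ & random coding\\
\hline
\end{tabular}
\end{center}
\end{table}

Section~2 recalls the constructions, and Section~3 contains the common tools. Fixed and growing list sizes are treated in Sections~4 and~5. The letter $C$ denotes absolute constants.

\section{Constructions of LD $s_L$-codes}

The following constructions are standard. Note that an LD $s_1$-code is an LD $s_L$-code for every $L$.

\begin{itemize}
\item
Let $q$ be the least prime greater than $s$. The lines of the affine plane of order $q$ form an LD $s_1$-code with $N=q^2$ and $t=q^2+q$. Hence
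\begin{equation}\label{plane}
N_L(s)\le(1+o(1))s^2,\qquad L\le s.
\end{equation}
\item
Let $q>ps$ be a prime. The graphs of the polynomials of degree at most $p$ over $\mathbb F_q$ form an LD $s_1$-code with $N=q^2$ and $t=q^{p+1}$~\cite{ks}. Hence, for fixed $p$,
\begin{equation}\label{KS}
N(t,s,L)\le(1+o(1))p^2s^2,\qquad t\le(ps)^{p+1}.
\end{equation}
\item
Let $L\le s$, and let the entries equal $1$ independently with probability $1/(2s)$. For fixed disjoint $S,\Lambda$ of sizes $s,L$, a test meets $\Lambda$ and misses $S$ with probability at least $L/(8s)$. So an LD $s_L$-code exists if $N>16s^2\ln t/L$. Taking $t=s^3$ gives, for large $s$,
\begin{equation}\label{rand}
N_L(s)\le\frac{48s^2\ln s}{L}+1 .
\end{equation}
\end{itemize}

\section{Auxiliary Statements}

Call a code \textit{reduced} if every test lies in at least two columns. Deleting a test which lies in at most one column, together with that column, preserves Definition~1.

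\textbf{Lemma 1.}\quad
\textit{There is a reduced LD $s_L$-code of length $N=N_L(s)$ and size $t=N+L$. Moreover, $N_L(s)>\lfloor s^2/4\rfloor/L$.}

\textbf{Proof.}\quad
Take a code from Definition~2 and keep $N+L$ columns. It is reduced by the minimality of $N$.

Repeatedly pick a column with the largest number of uncovered tests, until all tests are covered. At most $N$ columns are picked, so some $L$ columns are not. After $j=\lfloor s/2\rfloor$ picks, or at the end if it comes earlier, every column has at most $N/j$ uncovered tests. Each of these tests lies in a picked column. Hence $j+LN/j>s$. $\quad\square$

\medskip
\textbf{Trimming.}\quad
Let a reduced code and parameters $w,M\ge1$ be given. Start with $S_0=\varnothing$. While some column has more than $w$ tests outside $x(S_0)$, add it to $S_0$.

Next, for each $u$, start with $y(u)=x(u)\setminus x(S_0)$ and $T(u)=\varnothing$. While some $v\ne u$ has $|y(u)\cap x(v)|>M$, add $v$ to $T(u)$ and remove $x(v)$ from $y(u)$. At the end,
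\begin{equation}\label{trim}
|S_0|\le N/w,\quad |T(u)|\le w/M,\quad |y(u)|\le w,\quad |y(u)\cap y(v)|\le M\ \ (u\ne v),
\end{equation}
and $S_0\cup T(u)$ covers $x(u)\setminus y(u)$.

Let $Q(u)$ consist of $T(u)$ and, for each $i\in y(u)$, one column other than $u$ which contains $i$. Then $|Q(u)|\le w$. A tuple $(u_1,\dots,u_\ell)$ is \textit{admissible} if its members are distinct and none of them lies in $\bigcup_jQ(u_j)$.

For a distribution $\mu$ on the columns, put
$$
p_i\eq\mu\{v: i\in y(v)\},\qquad p_{ii'}\eq\mu\{v: i,i'\in y(v)\},\qquad \mu_*\eq\max_v\mu(v).
$$
The first two moments of $|y(v)\cap y(v')|$, for independent $v,v'\sim\mu$, give
\begin{equation}\label{mom}
\sum_ip_i^2\le M+w\mu_*,\qquad \sum_{i,i'}p_{ii'}^2\le M^2+w^2\mu_* .
\end{equation}
A tuple of $\ell$ independent samples from $\mu$ is admissible with probability at least $1-\ell^2(w+1)\mu_*$.

\medskip
\textbf{Rounding.}\quad
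Consider a hypergraph on a finite set $V$ in which all singletons and all subsets of edges are edges. For nonnegative weights $z(F)$ on the edges, put
$$
|z|\eq\sum_Fz(F),\qquad d(a)\eq\sum_{F\ni a}z(F),\qquad \Delta(z)\eq\sum_{a\in V}(1-d(a))_+ .
$$
The \textit{weight of a pair} of distinct vertices is the total weight of the edges which contain both. The next lemma is a quantitative form of the Frankl--R\"odl--Pippenger theorem in Kahn's weighted setting~\cite{kahn}. We give the usual nibble proof, since we need growing edge sizes.

\textbf{Lemma 2.}\quad
\textit{Let $0<\beta\le1/2$. Suppose that edges have size at most $\ell$ and pairs have weight at most $\delta$, where $\ell^2\delta\le\beta^{2\ell+8}$. Then $V$ is a union of at most $(1+\beta)(|z|+\Delta(z))+4\beta|V|$ edges.}

\textbf{Proof.}\quad
We can \textit{balance} $z$, that is, achieve $d\equiv1$, by moving weight from edges to their subsets, adding weight to singletons and discarding the empty edge. No pair weight increases. The new total weight is at most $\min\{|V|,|z|+\Delta(z)\}$.

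Put $q=e^{-\beta}$ and $k=\lceil\beta^{-1}\ln(1/\beta)\rceil$. Then $k\le\beta^{-2}$ and $\beta^2\le q^k\le\beta$. We perform rounds $j=0,\dots,k-1$, each starting from balanced weights $z$. In a round, select each edge $F$ independently with probability $1-e^{-\beta z(F)}$. Let $V'$ be the set of vertices still uncovered. Give each edge $F\subset V'$ the weight $z'(F)=q^{1-|F|}z(F)$, and balance $z'$ on $V'$.

At the start of round $j$, pair weights are at most $\delta_j=\delta q^{-\ell j}$, and $\ell^2q^{-\ell}\delta_j\le\beta^8$. The edges meeting a set $A$ of current vertices have total weight between $|A|-\binom{|A|}2\delta_j$ and $|A|$. So for $|A|\le2\ell$,
$$
q^{|A|}\le\Pr\{A\subset V'\}\le q^{|A|}e^{\beta^8}.
$$
Let $d'$ denote the degrees for $z'$ before balancing. Conditionally on $a\in V'$, we have $\E d'(a)\ge1$ and
$$
\E d'(a)^2\le e^{\beta^8}\sum_{F,F'\ni a}z(F)z(F')q^{1-|F\cap F'|}\le e^{\beta^8}(1+\ell\delta_jq^{-\ell})\le1+4\beta^8 .
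$$
Thus $\E\Delta(z')\le2\beta^4|V|$. Also $\E|z'|\le q|z|+2\beta^8|V|$. The expected balanced total weights therefore satisfy $n_{j+1}\le qn_j+3\beta^4|V|$.

Since $\beta/(1-q)\le1+\beta$, the expected number of selected edges is at most
$$
\beta\sum_{j<k}n_j\le(1+\beta)(n_0+3\beta^2|V|).
$$
On average at most $\beta|V|$ vertices remain, and we cover them by singletons. $\quad\square$

\medskip
We shall apply Lemma~2 to the \textit{hypergraph of an admissible tuple} $(u_j)$. Its vertices are some of the pairs $(j,i)$ with $i\in y(u_j)$. A set of vertices, of size at most a specified bound, is an edge if all its tests lie in one column outside the tuple. Singletons are edges by admissibility. A cover by edges gives a cover of the corresponding tests by columns outside the tuple.

\section{Lower Bounds for Fixed List Size}

Suppose that many columns can each be covered fractionally at cost $k$, with weights that are well spread. We show that some $L$ of them can be covered together at almost the same cost.

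\textbf{Lemma 3.}\quad
\textit{Fix $L,M,B$ and let $s\to\infty$. Consider a trimmed reduced code with $t\ge s^2/B$ and $w\le Bs$, and a set $\G$ of at least $t/B$ columns. Let $k,D\le Bs$. For each $u\in\G$, suppose we have a set $Y(u)\subset y(u)$ and weights $f_u(v,P)\ge0$, indexed by $v\ne u$ and nonempty $P\subset Y(u)\cap y(v)$. Write $f_u(v)\eq\sum_Pf_u(v,P)$, and assume that}
\begin{enumerate}
\item[(a)] \textit{$\sum_vf_u(v)\le k$, and $f_u(v)\le Bs/t$ for all $v$;}
\item[(b)] \textit{$\sum_{v}\sum_{P\ni i,i'}f_u(v,P)\le B/s$ for all $i\ne i'$;}
\item[(c)] \textit{$\sum_{i\in Y(u)}\bigl(1-\sum_v\sum_{P\ni i}f_u(v,P)\bigr)_+\le D$.}
\end{enumerate}
\textit{Then there is an admissible tuple $(u_1,\dots,u_L)$ in $\G$ such that $\bigcup_jY(u_j)$ is covered by at most $k+LD+o(s)$ columns outside the tuple.}

\textbf{Proof.}\quad
Fix a small $\eta>0$, and then a much smaller $\delta>0$.

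\textit{Step 1: a subfamily with small correlations.}
View $\varphi_u(v)\eq tf_u(v)/s\in[0,B]$ as a vector in $L^2([t])$, with the uniform probability measure. For $\Hc\subset\G$ and a uniform $u\in\Hc$, let $\bar\varphi\eq\E\varphi_u$. Let $K(v,v')$ be the covariance of $\varphi_u(v)$ and $\varphi_u(v')$. We claim that some $\Hc$ of size $\Omega(t)$ satisfies
\begin{equation}\label{cov}
t^{-2}\sum_{v,v'}K(v,v')^2\le\delta^2 .
\end{equation}
We use an energy increment, as in weak regularity~\cite{fk}, starting from $\Hc=\G$.

The covariance operator has trace at most $B^2$. If \eqref{cov} fails, it has an eigenvalue greater than $\sigma\eq\delta^2/B^2$, with a unit eigenvector $h$. The variable $\zeta=\langle\varphi_u-\bar\varphi,h\rangle$ has mean zero and $|\zeta|\le B$, so $\E|\zeta|\ge\sigma/B$. Split $\Hc$ into the parts $\zeta>0$ and $\zeta\le0$. Each has relative size at least $\sigma/(2B^2)$. The weighted average of the values of $\|\bar\varphi\|^2$ on the two parts exceeds its value on $\Hc$ by at least $(\E|\zeta|)^2$. So passing to one part increases $\|\bar\varphi\|^2$ by at least $\sigma^2/B^2$. Since $\|\bar\varphi\|^2\le B^2$, the process stops after a bounded number of steps. This proves the claim.

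\textit{Step 2: a common fractional cover.}
Take $u_1,\dots,u_L$ independently and uniformly from $\Hc$, and let $p_i\eq\Pr\{i\in y(u_1)\}$. Call a test $i$ \textit{dense} if $p_i>1/(\eta s)$. By \eqref{mom}, the expected number of dense tests in $y(u_j)$ is at most $2M\eta s$.

Call a column $v$ \textit{light} if $\bar\varphi(v)<\eta$. Put $\bar f\eq s\bar\varphi/t$. The sum of $\bar f(v)$ over the light columns is at most $\eta s$.

Let $V=\{(j,i):i\in Y(u_j)\}$. For each non-light $v$ and all $P_1,\dots,P_L$, place the weight
$$
\bar f(v)^{1-L}\prod_{j=1}^Lf_{u_j}(v,P_j)
$$
on the set of all $(j,i)$ with $i\in P_j$ and $i$ not dense. These sets have size at most $LM$. The expected total weight is at most $\sum_v\bar f(v)\le k$. Each $v$ contributes weight $O(s/t)$.

Fix $u_j$ and a non-dense $i\in Y(u_j)$, and put $a_v=\sum_{P\ni i}f_{u_j}(v,P)$. Then
$$
d(j,i)=\sum_{v\text{ non-light}}a_v\prod_{l\ne j}\frac{\varphi_{u_l}(v)}{\bar\varphi(v)} .
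$$
Over the choice of the other columns, the mean of this degree is $\bar d(j,i)=\sum_{v\text{ non-light}}a_v$. Its variance is
$$
\sum_{v,v'\text{ non-light}}a_va_{v'}\left[\Bigl(1+\frac{K(v,v')}{\bar\varphi(v)\bar\varphi(v')}\Bigr)^{L-1}-1\right]
\le\frac{B_1s^2}{t^2}\sum_{v,v':\ i\in y(v)\cap y(v')}|K(v,v')|,
$$
where $B_1$ depends only on $B,L,\eta$. Sum over the non-dense $i\in Y(u_j)$ and average over $u_j$. By \eqref{trim} and \eqref{cov}, the result is at most
$$
\frac{B_1s}{\eta t^2}\sum_{v,v'}|y(v)\cap y(v')|\,|K(v,v')|\le\frac{B_1s}{\eta}\Bigl(M\delta+\frac{wB^2}t\Bigr).
$$
For small $\delta$, the Cauchy--Schwarz inequality now gives $\E\sum_i|d(j,i)-\bar d(j,i)|\le\eta s$. Omitting the light columns reduces $\sum_i\bar d(j,i)$ by at most $M\eta s$ on average. Taking the dense tests and (c) into account, we obtain
\begin{equation}\label{cost}
\E\bigl(|z|+\Delta(z)\bigr)\le k+LD+4LM\eta s .
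\end{equation}

\textit{Step 3: pair weights.}
A pair $(j,i),(j,i')$ has weight $O(1/s)$ by (b). Let $\pi_{ii'}$ be the fraction of all columns $v$ with $i,i'\in y(v)$. For $j\ne l$, the pair $(j,i),(l,i')$ has weight $O(s\pi_{ii'})$.

Discard the sets which contain such a pair with $\pi_{ii'}\ge s^{-3/2}$. Only non-dense tests occur in our sets. So, by \eqref{mom} for the uniform distribution on $[t]$, the expected discarded weight is
$$
O(s)\cdot O(s^{-2})\cdot s^{3/2}\sum_{i,i'}\pi_{ii'}^2=O(\sqrt s).
$$
Discard also the weight contributed by $v\in\{u_1,\dots,u_L\}$. All pair weights are now $O(s^{-1/2})$, and \eqref{cost} holds with an additional term $o(s)$.

The tuple is admissible with probability $1-o(1)$. Hence some admissible tuple has $|z|+\Delta(z)\le k+LD+4LM\eta s+o(s)$. Apply Lemma~2 with $\beta=\eta$. Since $\eta$ was arbitrary, the lemma follows. $\quad\square$

\medskip
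\textbf{Theorem 1.}\quad
\textit{For every fixed $L\ge1$,}
$$
N_L(s)=(1+o(1))s^2,\qquad s\to\infty .
$$
\textit{In particular, for fixed $L$, fixed $\varepsilon>0$ and large $s$, we have $N(t,s,L)=t-L+1$ whenever $L\le t\le(1-\varepsilon)s^2$.}

\textbf{Proof.}\quad
By \eqref{min} and \eqref{plane}, only the lower bound on $N_L(s)$ is needed. Take the code of Lemma~1 and put $n=\sqrt t$, so that $N\le n^2$ and $n=\Omega(s)$. Suppose that $n\le(1-\varepsilon)s$ for infinitely many $s$. Put $\eta=\varepsilon/5$, and trim the code with $w=s/\eta$ and $M=L/\eta^2$.

\textit{Step 1: a common initial part of the cover.}
For $\theta\in[0,\infty)^t$, write $\Theta=\sum_v\theta_v$ and $\lambda_i=\sum_{v:\,i\in y(v)}\theta_v$. Subject to $\Theta\le n/2$, choose $\theta$ to minimize
$$
\sum_{i=1}^Ne^{-\lambda_i}+\frac53\Bigl(n\Theta-\frac{\Theta^2}2\Bigr).
$$
The derivative in $\theta_u$ is $\frac53(n-\Theta)-\omega_u$, where $\omega_u\eq\sum_{i\in y(u)}e^{-\lambda_i}$. It is nonpositive whenever $\theta_u>0$. Hence
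$$
\frac53\Theta(n-\Theta)\le\sum_u\theta_u\omega_u=\sum_i\lambda_ie^{-\lambda_i}\le\frac{n^2}e .
$$
Since $5/12>1/e$, we have $\Theta<n/2$. So all the derivatives are nonnegative. Put $k_0=n-\Theta$. Comparing also with $\theta=0$, we obtain
$$
\omega_u\le\frac53k_0\quad\text{for all }u,\qquad \sum_ie^{-\lambda_i}\le n^2-\frac54n\Theta\le nk_0 .
$$

Put each $v$ into $S_1$ independently with probability $1-e^{-\theta_v}$. Let $I=[N]\setminus\bigcup_{v\in S_1}y(v)$ and $Y(u)=y(u)\cap I$. Then $\E|S_1|\le\Theta$, $\E|I|\le nk_0$ and $\E|Y(u)|=\omega_u$. By the Efron--Stein inequality and \eqref{trim}, the respective variances are at most $\Theta$, $w^2\Theta$ and $M^2\Theta+w^2\theta_u$. The last bounds sum over $u$ to $O(s^3)$. By Chebyshev's inequality, we can fix an outcome in which
$$
|S_1|\le\Theta+o(s),\qquad |I|\le nk_0+o(s^2),
$$
and $|Y(u)|\le\frac53k_0+o(s)$ for all but $o(t)$ columns.

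\textit{Step 2: counting own pairs.}
As in~\cite{sg}, we combine a count of pairs with the Erd\H{o}s--Gallai theorem. A pair of tests in $Y(u)$ is an \textit{own pair} of $u$ if it lies in no $y(v)$ with $v\ne u$. The total number of own pairs is at most $|I|^2/2\le t(k_0^2/2+o(s^2))$.

Put $k=\lceil k_0+\eta s\rceil$. By Markov's inequality, there is a constant $c_1>0$ such that at least $3c_1t$ columns have both $|Y(u)|\le\frac53k$ and at most $(k-\eta s/2)^2/2$ own pairs.

Call a test \textit{rare} if it lies in fewer than $c_1\eta s/L$ sets $y(v)$. At most $c_1t$ sets $y(u)$ have more than $\eta s/L$ rare tests. Remove these columns and the columns of $S_0\cup S_1$. A set $\G$ of at least $c_1t$ columns remains.

\textit{Step 3: fractional covers.}
Let $u\in\G$ and $m=|Y(u)|$. Suppose first that $m>k$. By the Erd\H{o}s--Gallai theorem~\cite{eg}, a graph on $m\ge2\nu+1$ vertices with no matching of size $\nu+1$ has at most
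$$
\max\left\{\binom{2\nu+1}2,\ \binom m2-\binom{m-\nu}2\right\}
$$
edges. Take $\nu=m-k-1$, and note that
$$
m^2-4(m-k)^2-k^2=(m-k)(5k-3m)\ge0 .
$$
So a graph on $Y(u)$ with no matching of size $m-k$ has at least $k^2/2-O(s)$ non-edges. This exceeds the number of own pairs of $u$ by $\Omega(s^2)$. We can therefore remove, one after another, $r=\Omega(s)$ edge-disjoint matchings of size $m-k$ from the graph of non-own pairs.

Each matching partitions $Y(u)$ into $k$ pairs and singletons. Averaging the $r$ partitions gives weights of total $k$, under which each test has weight $1$ and each pair has weight at most $1/r$. If $m\le k$, we simply give weight $1$ to every singleton.

Assign the weight of a pair $P$ to one column $v\ne u$ with $P\subset y(v)$. Divide the weight of a non-rare singleton $\{i\}$ equally among the columns $v\ne u$ with $i\in y(v)$. Discard the rare singletons. This defines $f_u(v,P)$.

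By \eqref{trim}, a given $v$ receives weight from at most $M^2$ sets $P$. So $f_u(v)=O(1/s)=O(s/t)$, and Lemma~3 applies with $D=\eta s/L$. Add $S_0$, $S_1$ and the sets $T(u_j)$ to the cover it gives. Then $L$ columns are covered by at most
$$
(k+\eta s)+\eta s+\Theta+\eta s+o(s)=n+4\eta s+o(s)<s
$$
other columns, a contradiction. $\quad\square$

\medskip
Lemma~3 also removes the factor $L$ for codes of larger size.

\textbf{Theorem 2.}\quad
\textit{Fix integers $L\ge1$ and $p\ge2$. If $s\to\infty$ and $t/s^p\to\infty$, then}
$$
N(t,s,L)\ge\Bigl(\frac{ep}4-o(1)\Bigr)s^2 .
$$

\textbf{Proof.}\quad
Suppose that $N\le(1-\varepsilon)^2eps^2/4$. After deleting at most $N=o(t)$ columns and some tests, we may assume that the code is reduced. Put $\eta=\varepsilon/8$, and trim with $w=ps/\eta$ and $M=pL/\eta^2$.

Let $S_1$ consist of $\lceil s/2\rceil$ independent uniform columns, and let $Y(u)=y(u)\setminus\bigcup_{v\in S_1}y(v)$. With $p_i$ defined by the uniform distribution, the expected average of $|Y(u)|$ is at most
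$$
\sum_ip_ie^{-p_is/2}\le\frac{2N}{es}\le(1-\varepsilon)^2\frac{ps}2 .
$$
So we can fix $S_1$ such that at least $\varepsilon t$ columns have $|Y(u)|\le(1-\varepsilon)ps/2$.

Fix a small $\beta>0$. Call a $p$-set of tests \textit{rare} if it lies in fewer than $\beta t/s^p$ sets $y(v)$. The total number of occurrences of rare sets is at most $N^p\beta t/s^p=O(\beta ts^p)$. So all but $O(\sqrt\beta\,t)$ sets $y(u)$ contain at most $\sqrt\beta s^p$ rare sets. Let $\G$ consist of the columns outside $S_0\cup S_1$ with both properties. Then $|\G|\ge\varepsilon t/2$.

Let $u\in\G$ and $m=|Y(u)|$. If $m\le\eta s/L$, put $f_u=0$. Otherwise, give each non-rare $p$-set $P\subset Y(u)$ the weight $1/\binom{m-1}{p-1}$. Divide it equally among the $\Omega(t/s^p)$ columns $v\ne u$ with $P\subset y(v)$.

The total weight is at most $m/p$. Pairs have weight $O(1/s)$, and $f_u(v)=O(s/t)$ by \eqref{trim}. The left-hand side of (c) is at most $p\sqrt\beta s^p/\binom{m-1}{p-1}$, which is at most $\eta s/L$ for small $\beta$. So Lemma~3 applies with $k=(1-\varepsilon)s/2$ and $D=\eta s/L$. Together with $S_0$, $S_1$ and the sets $T(u_j)$, it gives $L$ columns covered by at most $k+s/2+3\eta s+o(s)<s$ others, a contradiction. $\quad\square$

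\section{Lower Bound for Growing List Size}

\textbf{Theorem 3.}\quad
\textit{For all sufficiently large $s$ and all $L\le\ln s/(\ln\ln s)^6$,}
$$
N_L(s)>10^{-7}s^2 .
$$
\textit{Consequently, for such $s,L$ and for $2L\le t\le s^p$, we have $N(t,s,L)=\Theta(\min\{t,s^2\})$, with constants depending only on $p$.}

\textbf{Proof.}\quad
The second statement follows from the first by \eqref{min} and \eqref{KS}.

Take the code of Lemma~1 and suppose that $N\le10^{-7}s^2$. By that lemma, $t\ge s^{2-o(1)}$. Put $\ell=2\lfloor\ln s/(\ln\ln s)^6\rfloor\ge2L$. Trim with $w=8\cdot10^{-7}s$ and $M=\ell$, so that $N\le ws/8$ and $|S_0|\le s/8$. We shall choose $\ell$ random columns and cover $L$ of them.

\textit{Step 1: choice of the distribution.}
Let $H$ denote entropy and $D(\cdot\|\cdot)$ relative entropy, both in nats. Put $\Phi(\mu)=\sum_i\sqrt{p_i}$, so that $\Phi\le\sqrt{Nw}\le w\sqrt s$. Put $\gamma=10w\sqrt s/\ln s$. Choose a distribution $\mu$ on the columns which minimizes $\Phi(\mu)-\gamma H(\mu)$.

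Stationarity on the support of $\mu$ gives a constant $\kappa$ such that
\begin{equation}\label{stat}
\sum_{i\in y(v)}\frac1{2\sqrt{p_i}}+\gamma\ln\mu(v)=-\gamma\kappa\qquad\text{whenever }\mu(v)>0 .
\end{equation}
Average this over $\mu$, and compare $\mu$ with the uniform distribution. We get $\kappa\ge H(\mu)-\Phi(\mu)/\gamma\ge\ln t-0.1\ln s$. Hence
\begin{equation}\label{atom}
\mu_*\le e^{-\kappa}\le s^{-1.8}.
\end{equation}
Let $\nu$ be any distribution on the support of $\mu$, and put $q_i=\nu\{v:i\in y(v)\}$. Substituting \eqref{stat} into $\Phi(\nu)-\gamma H(\nu)\ge\Phi(\mu)-\gamma H(\mu)$ gives
\begin{equation}\label{hel}
\sum_{i:\,p_i>0}\frac{(\sqrt{q_i}-\sqrt{p_i})^2}{2\sqrt{p_i}}\le\gamma D(\nu\|\mu).
\end{equation}

Call a test \textit{regular} if $1/(\ell s)\le p_i\le9\ln\ell/s$. Let $Y(u)$ be the set of regular tests in $y(u)$. Let $\Xi(\nu)$ be the set of regular tests with $q_i\notin[p_i/2,2p_i]$. On $\Xi(\nu)$ we have $p_i+q_i\le18(\sqrt{q_i}-\sqrt{p_i})^2$. So \eqref{hel} yields
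\begin{equation}\label{reg}
\sum_{i\in\Xi(\nu)}(p_i+q_i)\le\frac{Cw\sqrt{\ln\ell}}{\ln s}\,D(\nu\|\mu).
\end{equation}

The tests with $p_i<1/(\ell s)$ have $\sum p_i\le w/\ell$. A test with $p_i>9\ln\ell/s$ is missed by $\lfloor s/8\rfloor$ independent samples from $\mu$ with probability at most $1/\ell$. So we can fix a set $S_1$ with $|S_1|\le s/8$ such that
\begin{equation}\label{irr}
\E_{u\sim\mu}\bigl|y(u)\setminus(Y(u)\cup x(S_1))\bigr|\le2w/\ell .
\end{equation}

\textit{Step 2: the fractional problem and its dual.}
Take $u_1,\dots,u_\ell$ independently from $\mu$, and let $V=\{(j,i):i\in Y(u_j)\}$. A \textit{plan} is a probability distribution on pairs $(v,F)$ with the following properties:
\begin{itemize}
\item $F\subset V$ has at most one vertex for each $j$, and all its tests lie in $y(v)$;
\item the probability of each column $v$ is at most $s^{0.01}\mu(v)$.
\end{itemize}
The \textit{coverage} of a plan is $c(j,i)\eq\Pr\{(j,i)\in F\}$. Put $A=3\cdot10^5$. A plan \textit{serves} $j$ if $c(j,i)\ge1/(2Aw)$ for all but at most $w/\ell$ tests $i\in Y(u_j)$.

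\textit{Claim. With probability at least $1/2$, some plan serves at least $\ell/2$ indices.}

Suppose the claim is false. Consider the convex set of functions $\xi:V\to[0,\ell]$ with $\sum_i\xi(j,i)\le w$ for every $j$.

Take a tuple for which no plan serves $\ell/2$ indices. Given a plan and an index $j$ which it does not serve, spread mass $w$ uniformly over the vertices $(j,i)$ with $c(j,i)<1/(2Aw)$. Doing this for all such $j$ gives a function $\xi$ in our set with $\langle\xi,1-Awc\rangle\ge\ell w/4$. By the minimax theorem, a single $\xi$ satisfies this inequality for all plans. Choose the one of least Euclidean norm. For all other tuples, put $\xi=0$.

This choice commutes with permutations of the indices. Therefore
\begin{equation}\label{dual}
\E\sum_i\xi(j,i)\ge\frac w8\quad\text{for every }j,\qquad
\langle\xi,c\rangle\le\frac\ell A\quad\text{for every tuple and every plan}.
\end{equation}

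\textit{Step 3: choice of a scale.}
The function $\xi$ may depend on the whole tuple. We find a group of indices on which part of it can be located one column at a time.

For $0\le m<\ell$ and $i\in Y(u_\ell)$, put
$$
f_m(i)\eq\E\bigl[\xi(\ell,i)\,\big|\,u_1,\dots,u_m,u_\ell\bigr].
$$
This is a martingale in $m$, with $0\le f_m\le\ell$ and $\sum_if_m(i)\le w$.

Put $\tau_k=2^k/32$, and let $k_*$ be the least index with $\tau_{k_*}\ge\ell$. Put
$$
g_k=\Bigl\lceil\frac{\ell k^22^{-k}}{12}\Bigr\rceil,\qquad m_1=0,\qquad m_{k+1}=m_k+g_k .
$$
Since $\sum_kk^22^{-k}=6$, we have $m_{k_*}\le\ell/2+k_*<\ell$. For $1\le k\le k_*$, define
$$
h_k\eq\E\sum_{i\in Y(u_\ell)}(f_{m_k}(i)-\tau_k)_+ .
$$
Then $h_1\ge w/16$ by \eqref{dual}, and $h_{k_*}=0$. So some $k<k_*$ has $h_k-h_{k+1}\ge w/(32k^2)$. Fix this $k$, and write $m,g,\tau$ for $m_k,g_k,\tau_k$. We have
\begin{equation}\label{gt}
k\le C\ln\ell,\qquad \ell k^2/384\le g\tau\le C\ell k^2 .
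\end{equation}

Given $u_1,\dots,u_m$, let $W(u)$ be the set $\{i:f_m(i)>\tau\}$ evaluated at $u_\ell=u$. Then $W(u)\subset Y(u)$ and $|W(u)|\le w/\tau$. For $j\in J\eq\{m+1,\dots,m+g\}$, put
$$
\xi'(j,i)\eq\min\bigl\{2\tau,\ \E[\xi(j,i)\mid u_1,\dots,u_{m+g}]\bigr\}.
$$
By symmetry, the martingale property and Jensen's inequality,
\begin{equation}\label{mass}
\begin{split}
\E\sum_{i\in W(u_j)}\xi'(j,i)&\ge\E\sum_{i\in W(u_\ell)}f_{m+g-1}(i)-\E\sum_{i\in Y(u_\ell)}(f_{m+g-1}(i)-2\tau)_+\\
&\ge h_k-h_{k+1}\ge\frac w{32k^2}.
\end{split}
\end{equation}

\textit{Step 4: a plan which violates \eqref{dual}.}
Put $\theta=\tau/w$ and $\psi(u,u)=1$. For $v\ne u$, put
$$
\psi(u,v)\eq1+\theta\sum_{i\in W(u)\cap y(v)}\frac1{p_i}\le1+\theta M\ell s\le\ell^4 .
$$
Draw $v$ with probability proportional to $\mu(v)\prod_{j\in J}\psi(u_j,v)$. Then, independently for each $j\in J$ with $u_j\ne v$, put at most one vertex $(j,i)$ into $F$. Each $i\in W(u_j)\cap y(v)$ is chosen with probability $\theta/(p_i\psi(u_j,v))$. Since $\ell^{4\ell}\le s^{0.01}$, this is a plan. Its coverage depends only on $u_1,\dots,u_{m+g}$.

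Fix $j\in J$, and condition on all of $u_1,\dots,u_{m+g}$ except $u_j$. Let $\nu$ be proportional to $\mu(v)\prod_{l\in J\setminus\{j\}}\psi(u_l,v)$. This distribution does not depend on $u_j$, and $D(\nu\|\mu)\le4g\ln\ell$. Write $\Xi=\Xi(\nu)$. By \eqref{reg} and \eqref{gt},
\begin{equation}\label{small}
\sum_{i\in\Xi}(p_i+q_i)\le\frac{\delta w}{\tau k^2},\qquad\text{where }\ \delta=\frac{C\ell(\ln\ell)^{11/2}}{\ln s}=o(1).
\end{equation}
For $i\in W(u_j)$, the coverage equals
$$
c(j,i)=\frac\theta{p_i}\cdot\frac{\nu\{v\ne u_j:\ i\in y(v)\}}{\E_{v\sim\nu}\psi(u_j,v)} .
$$
If $i\notin\Xi$, the numerator of the second fraction is at least $p_i/2-s^{-1.79}\ge p_i/3$, by \eqref{atom}. Since $\theta|W(u_j)|\le1$, the denominator is at most $3+Z$, where
$$
Z\eq\theta\sum_{i\in W(u_j)\cap\Xi}\frac{q_i}{p_i}.
$$
As $\Pr\{i\in W(u_j)\}\le p_i$, inequality \eqref{small} gives $\E Z\le\delta/k^2$.

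Thus $c(j,i)\ge\theta/12$ unless $i\in\Xi$ or $Z>1$. The expected number of exceptional $i\in W(u_j)$ is at most
$$
\sum_{i\in\Xi}p_i+\frac w\tau\Pr\{Z>1\}\le\frac{2\delta w}{\tau k^2}.
$$
Since $\xi'\le2\tau$, they contribute at most $4\delta w/k^2$ to the left-hand side of \eqref{mass}. Summing over $j\in J$ and using \eqref{gt}, we obtain
$$
\E\langle\xi,c\rangle\ge g\cdot\frac\theta{12}\cdot\frac w{64k^2}=\frac{g\tau}{768k^2}\ge\frac\ell{768\cdot384}>\frac\ell A .
$$
This contradicts \eqref{dual} and proves the claim.

\textit{Step 5: rounding.}
Call a pair of vertices $(j,i),(l,i')\in V$ with $j\ne l$ \textit{heavy} if $p_{ii'}\ge s^{-1.3}$. Let $\Sigma$ be the sum of $p_{ii'}$ over the heavy pairs. By \eqref{mom} and \eqref{atom},
$$
\E\Sigma\le\ell^2\Bigl(\frac{9\ln\ell}s\Bigr)^2s^{1.3}\bigl(\ell^2+w^2s^{-1.8}\bigr)\le s^{-0.49}.
$$
Consider the following three events.
\begin{itemize}
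\item The tuple is admissible, avoids $S_0\cup S_1$, and has $\Sigma\le s^{-0.4}$. This has probability $1-o(1)$.
\item The sets $y(u_j)\setminus(Y(u_j)\cup x(S_1))$ have total size at most $20w$. By \eqref{irr}, this has probability at least $0.9$.
\item Some plan serves at least $\ell/2\ge L$ indices. This has probability at least $1/2$.
\end{itemize}
Fix a tuple for which all three hold. Fix such a plan and $L$ indices which it serves. Let $V'$ be the set of vertices with these indices and with $c(j,i)\ge1/(2Aw)$.

Multiply the plan by $2Aw$ and intersect its sets $F$ with $V'$. This gives weights of total $2Aw$ with all degrees at least $1$. Discard those $(v,F)$ for which $v$ is in the tuple or $F$ contains a heavy pair. The discarded weight is at most
$$
2Aw\,s^{0.01}(\ell s^{-1.8}+\Sigma)\le s^{0.62}.
$$
The remaining weights have $\Delta(z)\le\ell s^{0.62}$. Every pair has weight at most $2Aw\,s^{-1.29}\le s^{-0.28}$.

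Since $\ell\ln\ell=o(\ln s)$, Lemma~2 applies with $\beta=\ell^{-2}$. It covers $V'$ with at most $2Aw+o(s)$ columns outside the tuple. At most $w+20w$ further tests of the $L$ sets $y(u_j)$ lie outside $x(S_1)$, and we cover them one at a time from the sets $Q(u_j)$. Finally, add $S_0$, $S_1$ and the sets $T(u_j)$. Then $L$ columns are covered by at most
$$
\frac s4+(2A+22)w+o(s)<s
$$
other columns, a contradiction. $\quad\square$

\medskip
By \eqref{rand}, the conclusion of Theorem~3 fails when $L$ is a sufficiently large multiple of $\ln s$. We have proved the sharp constant $1$ only for fixed $L$, and we leave open the following

\textbf{Hypothesis.}\quad
\textit{If $L=o(\ln s)$, then $N_L(s)=(1+o(1))s^2$ as $s\to\infty$.}

\end{document}
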